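\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}
\usepackage{enumitem}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\En}{\mathcal{E}_n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title[Quantitative CLT under Szeg\H{o}'s condition]{Quantitative central limit theorem for the Gaussian maximum likelihood estimator under Szeg\H{o}'s condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

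\begin{document}

\begin{abstract}
We study the exact maximum likelihood estimator for stationary Gaussian sequences whose spectral density $f$ is smooth in the parameter and only measurable in the frequency.
For long-memory models, we prove asymptotic normality and efficiency under Szeg\H{o}'s condition $\log f\in L^1$.
If $\log f\in L^q$ with $1<q\le3$ and the spectral score satisfies a local Lipschitz condition, the $1$-Wasserstein distance to the limit law is $O(n^{-(q-1)/(q+1)})$. This exponent is optimal, and local asymptotic normality can fail below $q=1$.
For scores with arbitrary singular sets, the threshold is $q=2$.
In contrast, the Whittle estimator can converge arbitrarily slowly even when the slowly varying part of $f$ is continuous and positive.
The proofs combine the Malliavin-Stein method with estimates for the Christoffel-Darboux kernel of $f$.
\end{abstract}

\maketitle

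\section{Introduction}
Suppose that $X=(X_1,\dots,X_n)^\top$ is observed from a real stationary Gaussian sequence with mean zero, whose spectral density belongs to a parametric family $(f_\theta)$. Write $\dd m=\dd\lambda/2\pi$ on $(-\pi,\pi]$. The covariance matrix of $X$ is $T_n(f_\theta)$, where $T_n(g)_{st}=\int e^{\ii(t-s)\lambda}g\dd m$, and up to a constant the log-likelihood is
\[
\ell_n(\theta)=-\tfrac12\log\det T_n(f_\theta)-\tfrac12X^\top T_n(f_\theta)^{-1}X .
\]
Whittle's method replaces $-2\ell_n/n$ by the integrated periodogram criterion
\begin{equation}\label{eq:whittle}
W_n(\theta)=\int\Big(\log f_\theta+\frac{I_n}{f_\theta}\Big)\dd m,
\qquad I_n(\lambda)=\frac1n\Big|\sum_{t=1}^nX_te^{\ii t\lambda}\Big|^2 .
\end{equation}

In regular models, both criteria give asymptotically normal estimators with the same covariance; see Hannan~\cite{Hannan} for short memory. The standard long-memory setting is
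\[
f_\theta(\lambda)=|\lambda|^{-\alpha(\theta)}L_\theta(\lambda).
\]
There the result is due to Fox and Taqqu~\cite{FT} for the Whittle estimator and to Dahlhaus~\cite{Dahlhaus} for the exact likelihood; see \cite{LRR,CGLL,TYZ} for anti-persistence, local asymptotic normality and an unknown mean. These proofs rest on trace approximations for products of Toeplitz matrices. They require power bounds on $f_\theta$ and derivatives in $\lambda$ away from the origin.

Ben Hariz, Bui and Esstafa~\cite{BBE} recently obtained a Wasserstein bound for integrated periodograms, with the limiting variance, under a local Lipschitz condition. They used their theorem to dispense with second derivatives in $\lambda$ in the study of the Whittle estimator. This suggests two questions. How much regularity in the frequency does Gaussian likelihood inference need? How fast does the estimator itself approach its limit law?

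We show that the exact likelihood needs no continuity in the frequency and no pointwise bounds on the density. The relevant quantity is the integrability of $\log f$. For long-memory models it suffices that $\log f\in L^1$, which says exactly that the process is purely non-deterministic. We find the optimal Wasserstein exponent when $\log f\in L^q$, and the rate $n^{-1/2}$ is reached at $q=3$. The Whittle estimator has no such property, so the proof cannot pass through \eqref{eq:whittle}. Instead, we bound the traces that occur in the likelihood by integrals against one positive measure, built from the orthogonal polynomials of $f$, and we estimate this measure through its logarithmic potential.

\section{Model setting and main results}\label{sec:setup}
Let $\Theta\subset\mathbb R^p$ be compact and convex, and let the true value $\theta_0$ be an interior point. Each $f_\theta$ is even and measurable, and for almost every $\lambda$ the map $\theta\mapsto f_\theta(\lambda)$ is positive and $\mathcal C^3$ on $\Theta$. Put
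\[
f=f_{\theta_0},\qquad \bar f=\sup_{\theta\in\Theta}f_\theta,\qquad h=\nabla_\theta\log f_\theta\big|_{\theta=\theta_0}.
\]
We call $h$ the spectral score. Throughout, the model is identifiable: $f_\theta\ne f$ on a set of positive measure when $\theta\neq\theta_0$, and the components of $h$ are linearly independent modulo null sets. We also fix an even measurable envelope $H\ge1$ such that
\begin{equation}\label{ass:der}
|\partial_\theta^kf_\theta(\lambda)|\le H(\lambda)^kf_\theta(\lambda),\qquad k=1,2,3,\quad\theta\in\Theta,
\end{equation}
where the left side is the norm of the $k$-th differential. Our integrability assumption is
\begin{equation}\label{ass:exp}
\int\bar f\,e^{\eps H}\dd m<\infty\qquad\text{for some }\eps>0.
\end{equation}
By a long-memory model we mean one in which we can take
\begin{equation}\label{ass:LM}
H(\lambda)=C_0\log(e\pi/|\lambda|),\qquad C_0\ge1 .
\end{equation}
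This includes short memory and anti-persistence. In this case \eqref{ass:exp} only says that $|\lambda|^{-\eta}\bar f$ is integrable for some $\eta>0$.

Let $\widehat\theta_n$ be any measurable maximizer of $\ell_n$ over $\Theta$, and set
\[
U_n=\sqrt n\,(\widehat\theta_n-\theta_0),\qquad
\Delta_n=\frac{\nabla\ell_n(\theta_0)}{\sqrt n},\qquad
J_n=\E[\Delta_n\Delta_n^\top],\qquad J=\frac12\int hh^\top\dd m .
\]
Probabilities refer to $\theta_0$ unless stated otherwise. The distance $d_W$ between two laws is the supremum of the difference of their expectations over $1$-Lipschitz functions. We say that \emph{property \textup{(E)}} holds if $J_n\to J$, $\Delta_n\Rightarrow\Nn(0,J)$, and for every $u\in\mathbb R^p$,
\[
\ell_n\Big(\theta_0+\frac u{\sqrt n}\Big)-\ell_n(\theta_0)=u^\top\Delta_n-\tfrac12u^\top Ju+o_{\Prob}(1),
\qquad \E|U_n-J^{-1}\Delta_n|^2\to0 .
\]
Thus (E) says that the model is locally asymptotically normal with Whittle's information $J$, and that $\widehat\theta_n$ is efficient. It implies $d_W(U_n,\Nn(0,J^{-1}))\to0$.

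\begin{theorem}\label{thm:main}
Assume \eqref{ass:exp}, \eqref{ass:LM} and $\log f\in L^1$. Then property \textup{(E)} holds.

If $\log f\in L^q$ with $1<q\le3$, then for all large $n$,
\begin{equation}\label{eq:rateJn}
d_W\big(U_n,\Nn(0,J_n^{-1})\big)\le C\,n^{-\frac{q-1}{q+1}}.
\end{equation}
If, in addition, $h$ is locally Lipschitz on $(0,\pi]$ with
\begin{equation}\label{ass:lip}
|h'(\lambda)|\le C/\lambda\quad\text{a.e.},
\end{equation}
then
\begin{equation}\label{eq:rateJ}
d_W\big(U_n,\Nn(0,J^{-1})\big)\le C\,n^{-\frac{q-1}{q+1}}.
\end{equation}
\end{theorem}

The next result allows the score to be singular on an arbitrary set.

\begin{theorem}\label{thm:general}
Assume \eqref{ass:exp} and $\log f\in L^q$ with $2\le q\le4$. Then property \textup{(E)} holds, and for all large $n$,
\[
d_W\big(U_n,\Nn(0,J_n^{-1})\big)\le C\,n^{-\frac{2q-3}{2q+2}}.
\]
\end{theorem}

The exponent in \eqref{eq:rateJ} and the thresholds $q=1$ and $q=2$ are optimal. Let $\mathrm{TV}_n$ denote the total variation distance between the laws of $X$ under $\theta=0$ and $\theta=n^{-1/2}$. If $\limsup\mathrm{TV}_n=1$, these laws are not contiguous, so (E) fails at $\theta_0=0$.

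\begin{theorem}\label{thm:sharp}
Let $\Theta=[-\frac12,\frac12]$ and $\theta_0=0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For each $1<q<3$ there is an even function $0<L\le1$ with $\log L\in L^q$ such that, in the model $f_\theta=|\lambda|^{-\theta}L$,
\[
\limsup_{n\to\infty}\;n^{\frac{q-1}{q+1}}(\log n)\,d_W\big(U_n,\Nn(0,J^{-1})\big)>0 .
\]
\item There is an even function $0<L\le1$, with $\log L\in L^q$ for every $q<1$, such that $\limsup\mathrm{TV}_n=1$ in the model $f_\theta=|\lambda|^{-\theta}L$.
\item There is a model $f_\theta=fe^{\theta h}$ satisfying \eqref{ass:exp}, with $f$ bounded, $e^{|h|}\in L^1$ and $\log f\in L^q$ for every $q<2$, such that $\limsup\mathrm{TV}_n=1$.
\end{enumerate}
\end{theorem}

We do not claim that the exponents in \eqref{eq:rateJn} or in Theorem~\ref{thm:general} are optimal when they are smaller than $\frac12$. The rate $n^{-1/2}$ cannot be improved in general, as the empirical variance of white noise shows.

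In comparison with \cite{Dahlhaus,LRR,CGLL,TYZ}, the density in Theorem~\ref{thm:main} may be discontinuous everywhere, and both $f$ and $1/f$ may be unbounded on every arc. Remark~\ref{rem:classical} shows that, for centered sequences, the derivatives in $\lambda$ can also be deleted from the usual power-type assumptions. Qualitative conditions for local asymptotic normality outside that framework were given by Ginovyan~\cite{Ginovyan}, by Solev and Zerbet~\cite{SZ}, and by Bakirov~\cite{Bakirov}, who treats a scalar parameter and densities vanishing on a null set. On the quantitative side, the closest work is that of Lieberman, Rousseau and Zucker~\cite{LRZ}, who derive Edgeworth expansions for $\widehat\theta_n$ under Dahlhaus-type smoothness. We are not aware of an earlier rate without such smoothness.

Condition \eqref{ass:lip} is a version of the local Lipschitz condition of \cite{BBE}, imposed on the score alone. Both \eqref{ass:LM} and \eqref{ass:lip} hold for FARIMA models and fractional Gaussian noise, and they are unchanged when the whole family is multiplied by a fixed positive function. Some condition on $h$ is needed in \eqref{eq:rateJ}: for $f=1$ and $p=1$ one has $2(J-J_n)=\sum_k\min(|k|/n,1)|\widehat h(k)|^2$, which can tend to zero arbitrarily slowly.

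\section{Application to the memory parameter}\label{sec:appl}
We apply Theorem~\ref{thm:main} to the model considered in \cite[Section~3]{BBE},
\begin{equation}\label{eq:model}
f_\alpha(\lambda)=|\lambda|^{-\alpha}L(\lambda),\qquad\alpha\in[a,b],\qquad a<\alpha_0<b .
\end{equation}

\begin{proposition}\label{prop:memory}
Let $L>0$ be even and measurable, with $\log L\in L^1$ and $|\lambda|^{-b'}L\in L^1$ for some $b'>b$. Then the maximum likelihood estimator $\widehat\alpha_n$ is efficient, and
\[
d_W\big(\sqrt n(\widehat\alpha_n-\alpha_0),\,\Nn(0,J^{-1})\big)\longrightarrow0,
\qquad J=\frac1{4\pi}\int_{-\pi}^\pi\log^2|\lambda|\dd\lambda .
\]
If $\log L\in L^q$ with $1<q\le3$, this distance is $O(n^{-(q-1)/(q+1)})$.
\end{proposition}

\begin{proof}
We have $\partial_\alpha^kf_\alpha=(-\log|\lambda|)^kf_\alpha$. This gives identifiability, \eqref{ass:LM} and \eqref{ass:lip}. The condition on $b'$ gives \eqref{ass:exp}.
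\end{proof}

The Whittle estimator behaves differently.

\begin{proposition}\label{prop:whittle}
Let $0<a<\alpha_0<b<1$ and let $c_n\to\infty$. There is an even continuous function $\frac12\le L\le\frac32$, of class $\mathcal C^\infty$ away from $0$, such that the minimizer $\widetilde\alpha_n$ of \eqref{eq:whittle} in the model \eqref{eq:model} satisfies $c_n(\widetilde\alpha_n-\alpha_0)\to\infty$ in probability along a subsequence.
\end{proposition}

\begin{proof}
We construct $L=1+\sum_{k\ge1}\phi_k(\lambda)\cos(N_k\lambda)$ by induction. Here $\phi_k\not\equiv0$ is even, smooth, supported in $\{2^{-k-1}<|\lambda|<2^{-k}\}$, and bounded in modulus by $2^{-k}$. Let $L_k$ be the $k$-th partial sum, with $L_0=1$. The derivative
\[
W_n'(\alpha)=\int\log|\lambda|\,\Big(\frac{|\lambda|^\alpha I_n}{L}-1\Big)\dd m
\]
is nondecreasing in $\alpha$, so $W_n'(\alpha)<0$ implies $\widetilde\alpha_n\ge\alpha$.

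Suppose that $L_{k-1}$ and $\phi_k$ are chosen. As $N_k\to\infty$, we have weak-$*$ convergence in $L^\infty$:
\[
L_k\rightharpoonup L_{k-1},\qquad \frac1{L_k}\rightharpoonup\frac{w_k}{L_{k-1}},\qquad w_k=(1-\phi_k^2)^{-1/2}.
\]
For continuous even $g$, the ergodic theorem and uniform approximation by trigonometric polynomials show that $\int gI_n\dd m$ converges in probability to the integral of $g$ against the spectral density. Hence, under the density $|\lambda|^{-\alpha_0}L_{k-1}$,
\[
\int\log|\lambda|\,\Big(\frac{|\lambda|^\alpha w_kI_n}{L_{k-1}}-1\Big)\dd m
\xrightarrow{\ \Prob\ }\int\log|\lambda|\,\big(|\lambda|^{\alpha-\alpha_0}w_k-1\big)\dd m .
\]
The limit is negative at $\alpha_0$, and therefore at some $\alpha_k\in(\alpha_0,b)$. Choose $n_k>n_{k-1}$ such that $c_{n_k}(\alpha_k-\alpha_0)\ge k$ and the left side, at $n=n_k$ and $\alpha=\alpha_k$, is negative with probability greater than $1-1/k$.

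For fixed $n$, the law of a Gaussian quadratic form depends continuously on its matrix and on the covariance matrix. So for $N_k$ large, the model built on $L_k$ satisfies $\Prob(W_{n_k}'(\alpha_k)<0)>1-1/k$. This strict inequality persists under small uniform perturbations of $L_k$. Taking all later $\phi_j$ small enough, we obtain it for $L$ and every $k$.
\end{proof}

\begin{remark}
For this $L$, the exact likelihood estimator has Wasserstein error $O(n^{-1/2})$. Since $L$ is slowly varying and $\mathcal C^1$ away from $0$, the example also shows that \cite[Proposition~3.1]{BBE} needs an additional hypothesis. Its proof invokes a local Lipschitz condition that does not follow from these two properties. The example does not concern the main theorem of \cite{BBE}.
\end{remark}

\section{Proof of the main results}\label{sec:proofs}
\subsection*{Proof strategy}
From now on $n$ is large, and the constants $c,C>0$ do not depend on $n$ or $\theta$. We write $\|A\|_{(s)}$ for the Schatten $s$-norm. For a standard Gaussian vector $\xi$, hypercontractivity gives
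\begin{equation}\label{eq:hyper}
\|\xi^\top A\xi-\Tr A\|_{L^k}\le C_k\|A\|_{(2)},\qquad\|\xi^\top A\xi\|_{L^k}\le C_k\|A\|_{(1)} .
\end{equation}

Let $\mathcal P_n\subset L^2(f\dd m)$ be the space of polynomials of degree less than $n$ in $z=e^{\ii\lambda}$, and let $\Pi_n$ be the orthogonal projection onto it. With $\varphi_j$ denoting the orthonormal polynomials, the Christoffel-Darboux kernel is $K_n(\lambda,\omega)=\sum_{j<n}\varphi_j(e^{\ii\lambda})\overline{\varphi_j(e^{\ii\omega})}$. Its diagonal $K_n(\lambda)$ is the maximum of $|Q(e^{\ii\lambda})|^2$ over unit vectors $Q\in\mathcal P_n$. Define
\[
\dd\nu_n=K_nf\dd m,\qquad
\dd\mu_n=|K_n(\lambda,\omega)|^2f(\lambda)f(\omega)\dd m(\lambda)\dd m(\omega).
\]
The measure $\nu_n$ has mass $n$, and $\mu_n$ is symmetric with marginals $\nu_n$. We write $K_n^\theta$ and $\nu_n^\theta$ when $f$ is replaced by $f_\theta$. Finally, set
\[
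B_n(\phi)=T_n(f)^{-1/2}T_n(f\phi)T_n(f)^{-1/2},\qquad
\En(\phi)=\frac12\iint|\phi(\lambda)-\phi(\omega)|^2\dd\mu_n .
\]
We reduce the theorems to bounds on the moments $\nu_n(H^j)$, which are proved in Section~\ref{sec:tech}.

\begin{proposition}[The score in the second chaos]\label{prop:chaos}
The vector $\xi=T_n(f)^{-1/2}X$ is standard Gaussian. For $v\in\mathbb R^p$ and $B=B_n(v^\top h)$,
\begin{equation}\label{eq:score}
v^\top\Delta_n=\frac{\xi^\top B\xi-\Tr B}{2\sqrt n},\qquad v^\top J_nv=\frac{\Tr B^2}{2n}.
\end{equation}
For real $\phi$ and $s\ge1$,
\begin{equation}\label{eq:schatten}
\|B_n(\phi)\|_{(s)}^s\le\nu_n(|\phi|^s).
\end{equation}
For real $\phi\in L^2(\nu_n)$ and $k\in\mathbb Z$,
\begin{equation}\label{eq:energy}
\Tr B_n(\phi)^2=\nu_n(\phi^2)-\En(\phi),\qquad\En(z^k)\le|k| .
\end{equation}
\end{proposition}

\begin{proof}
Differentiating $\ell_n$ gives \eqref{eq:score}. The matrix $B_n(\phi)$ represents $\Pi_n\phi\Pi_n$ in an orthonormal basis of $\mathcal P_n$. Its eigenvalues are therefore $\int\phi|Q_j|^2f\dd m$ for some orthonormal basis $(Q_j)$. Jensen's inequality and $\sum_j|Q_j|^2=K_n$ give \eqref{eq:schatten}.

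For complex $\phi$ we have $\|\phi\Pi_n\|_{(2)}^2=\nu_n(|\phi|^2)$ and $\|\Pi_n\phi\Pi_n\|_{(2)}^2=\iint\phi(\lambda)\overline{\phi(\omega)}\dd\mu_n$. Their difference is $\En(\phi)$, so $\En(\phi)=\|(1-\Pi_n)\phi\Pi_n\|_{(2)}^2$. For $\phi=z^k$, the last operator is a contraction of rank at most $|k|$.
\end{proof}

Note that $\En^{1/2}$ is a seminorm and that $\En(\phi)\le\nu_n(|\phi|^2)$.

\subsection{Control of the Fisher information}

\begin{proposition}\label{prop:info}
Suppose that $\log f\in L^1$, $H\in L^2$ and
\begin{equation}\label{eq:UI}
\lim_{A\to\infty}\limsup_{n\to\infty}\frac1n\nu_n\big((H-A)_+^2\big)=0 .
\end{equation}
Then $J_n\to J$.
\end{proposition}

\begin{proof}
When $\log f\in L^1$, Szeg\H{o}'s theorem gives $|\varphi_j|^2f\to1$ in $L^1(m)$; see \cite[Theorem~2.4.1]{Simon}. Hence $K_nf/n\to1$ in $L^1(m)$. Since $H^2\one_{\{H>2A\}}\le4(H-A)_+^2$, it follows from \eqref{eq:UI} that $\nu_n(\chi)/n\to\int\chi\dd m$ whenever $|\chi|\le CH^2$.

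Let $\phi=v^\top h$ and let $g$ be a real trigonometric polynomial. By \eqref{eq:energy}, $\En(g)=O(1)$, so
\[
\limsup_n\frac{\En(\phi)}n\le\limsup_n\frac{2\nu_n((\phi-g)^2)}n=2\int(\phi-g)^2\dd m .
\]
The right side can be made arbitrarily small. Thus $\Tr B_n(\phi)^2/n\to\int\phi^2\dd m$.
\end{proof}

For an even function $\phi$ and $\delta>0$, write $\phi_\delta(\lambda)=\phi(\max(|\lambda|,\delta))$.

\begin{proposition}\label{prop:inforate}
Assume \eqref{ass:exp}, \eqref{ass:LM}, \eqref{ass:lip} and $\log f\in L^q$ with $1<q\le3$. Let $\phi=v^\top h$ with $|v|=1$, and let $\psi=\phi_{n^{-2}}$. Then, for some $\eta>0$,
\begin{equation}\label{eq:infoexp}
2n\,v^\top(J_n-J)v=\Tr B_n(\phi-\psi)^2+O\big(\sqrt n+n^{\frac2{q+1}-\eta}\big).
\end{equation}
Moreover, $\|J_n-J\|_\op\le Cn^{-(q-1)/(q+1)}$.
\end{proposition}

\begin{proof}
Let $D_n=n^{2/(q+2)}$, and let $M_n=Cn^{1/(q+1)}$ be as in Lemma~\ref{lem:growth}. The function $\psi^2$ has total variation $O(\log^2n)$, and $n\int|\phi^2-\psi^2|\dd m\to0$. Lemma~\ref{lem:discrepancy} therefore gives
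\begin{equation}\label{eq:psi1}
\nu_n(\psi^2)=n\int\phi^2\dd m+O(D_n\log^2n).
\end{equation}

We next bound $\En(\psi)$. Let $\delta=n^{-1/2}$. By \eqref{ass:lip}, $|\psi-\phi_\delta|\le C\log^+(\delta/|\lambda|)$. So $(\psi-\phi_\delta)^2$ has integral $O(\delta)$, and its total variation is $O(\log^2n)$. The same lemma yields
\begin{equation}\label{eq:psi2}
\En(\psi-\phi_\delta)\le\nu_n\big((\psi-\phi_\delta)^2\big)\le C(n\delta+D_n\log^2n).
\end{equation}
Let $\varrho(\lambda,\omega)$ be the distance on the circle, let $0<t<\pi$, and put $N=\lceil2\pi/t\rceil$. If $\varrho>t$, the average of $1-\cos k(\lambda-\omega)$ over $1\le k\le N$ is at least $\frac12$. Averaging the inequalities $\En(z^k)\le k$ thus gives $\mu_n(\varrho>t)\le C/t$. By \eqref{ass:lip} we also have $|\phi_\delta(\lambda)-\phi_\delta(\omega)|\le C\log(1+\varrho/\delta)$. Hence
\begin{equation}\label{eq:psi3}
\En(\phi_\delta)\le C\int_0^\infty\frac{\log(1+t/\delta)}{\delta+t}\,\frac{\dd t}t\le\frac C\delta .
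\end{equation}
Combining \eqref{eq:energy} with \eqref{eq:psi1}--\eqref{eq:psi3}, we get
\[
\Tr B_n(\psi)^2=n\int\phi^2\dd m+O(\sqrt n+D_n\log^2n).
\]

Finally, $|\phi-\psi|\le2H\one_{\{|\lambda|\le n^{-2}\}}$. Lemma~\ref{lem:logmoments} and the Cauchy-Schwarz inequality give $\nu_n((\phi-\psi)^2)\le CM_n^2$ and $\nu_n(|\phi-\psi|)\le CM_n^{3/2}$. Since $\|B_n(\psi)\|_\op\le C\log n$, \eqref{eq:schatten} implies
\[
\big|\Tr B_n(\psi)B_n(\phi-\psi)\big|\le CM_n^{3/2}\log n,\qquad\Tr B_n(\phi-\psi)^2\le CM_n^2 .
\]
Both assertions follow, because $\sqrt n\le n^{2/(q+1)}$ for $q\le3$.
\end{proof}

\subsection{Linearization and the fourth moment bound}
The next proposition does not use \eqref{ass:exp}. Its first step adapts the method of Ibragimov and Has'minskii \cite[Section~I.5]{IH}.

\begin{proposition}\label{prop:lin}
Suppose that $H^4\bar f\in L^1$, that $J_n\to J$, and that $\sup_\theta\nu_n^\theta(H^2)\le Cn$. Let $M_n\to\infty$ satisfy
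\begin{equation}\label{eq:trunc}
\sup_\theta\|K_n^\theta\|_\infty\int_{\{H>M_n\}}H^4\bar f\dd m\le\frac12,
\end{equation}
and put $\beta_n=\big(M_n^2+\nu_n(H^4)^{1/2}\big)/n$. Then
\[
\|U_n-J_n^{-1}\Delta_n\|_{L^2}+d_W\big(U_n,\Nn(0,J_n^{-1})\big)\le C\beta_n .
\]
If $\beta_n\to0$, property \textup{(E)} holds.
\end{proposition}

\begin{proof}
By dominated convergence, $\theta\mapsto f_\theta$ is $\mathcal C^3$ with values in $L^1$. For $u\in\mathcal U_n=\sqrt n(\Theta-\theta_0)$, write $\theta=\theta_0+u/\sqrt n$ and
\[
R_\theta=B_n(f_\theta/f),\qquad Z(u)=e^{\ell_n(\theta)-\ell_n(\theta_0)},\qquad S(u)=\nabla_u\log Z(u).
\]
Then
\begin{equation}\label{eq:logZ}
2\log Z(u)=-\log\det R_\theta-\xi^\top(R_\theta^{-1}-I)\xi .
\end{equation}
Fix an integer $k>\max(p,4)$.

\emph{Step 1: tails of $U_n$.} If $\rho_1,\dots,\rho_n$ are the eigenvalues of $R_\theta$, Lemma~\ref{lem:separation} gives
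\[
\E Z(u)^{1/2}=\prod_{j=1}^n\Big(\frac{2\sqrt{\rho_j}}{1+\rho_j}\Big)^{1/2}\le e^{-c|u|^2}.
\]
Apply \eqref{eq:score}, \eqref{eq:schatten} and \eqref{eq:hyper} with $\theta$ in place of $\theta_0$. Since $\nu_n^\theta(H^2)\le Cn$, we get $\E[Z(u)|S(u)|^{4k}]=\E_\theta|S(u)|^{4k}\le C$. By H\"older's inequality,
\begin{equation}\label{eq:ZS}
\E\big[Z(u)^{1/2}(1+|S(u)|^k)\big]\le C\big(\E Z(u)^{1/2}\big)^{1/2}\le Ce^{-c|u|^2/2}.
\end{equation}
By convexity, $u+(\Theta-\theta)$ is a translate of $\Theta$ that contains $u$ and lies in $\mathcal U_n$. The Sobolev inequality on this set, applied to $Z^{1/2k}$, gives
\[
Z(u)^{1/2}\le C\int_{u+(\Theta-\theta)}Z(w)^{1/2}(1+|S(w)|^k)\dd w .
\]
On the domain of integration, $|u|^2\le2|w|^2+C$. Take $u=U_n$, for which $Z(u)\ge1$. Then
\[
e^{c|U_n|^2/8}\le C\int_{\mathcal U_n}e^{c|w|^2/4}Z(w)^{1/2}(1+|S(w)|^k)\dd w ,
\]
and \eqref{eq:ZS} yields
\begin{equation}\label{eq:tails}
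\E\,e^{c|U_n|^2/8}\le C .
\end{equation}

\emph{Step 2: derivatives near $\theta_0$.} Let $|u|\le b_n:=\sqrt n/M_n$. Then $\theta$ is interior to $\Theta$, and by \eqref{ass:der} we have $e^{-1}\le f_\theta/f\le e$ on $\{H\le M_n\}$. By \eqref{eq:schatten} and \eqref{eq:trunc}, $\|B_n(\one_{\{H>M_n\}})\|_\op\le\frac12$. Hence $R_\theta\ge(2e)^{-1}I$. Splitting in the same way, each partial derivative of order $i\le3$ satisfies
\[
\|\partial^iR_\theta\|_{(s)}\le e\,\nu_n(H^{is})^{1/s}+\tfrac12\le C\nu_n(H^{is})^{1/s},\qquad 1\le s\le4/i .
\]
By \eqref{eq:logZ}, a partial derivative of $\ell_n$ of order $j\in\{2,3\}$ has the form $\xi^\top A\xi+\Tr A'$. Here $A$ and $A'$ are linear combinations of products of $R_\theta^{-1}$ and of derivatives of $R_\theta$ whose orders add up to $j$, and $A$ is symmetric. H\"older's inequality for Schatten norms gives
\begin{equation}\label{eq:derbound}
\|A\|_{(s)}+\|A'\|_{(s)}\le C\nu_n(H^{js})^{1/s},\qquad1\le s\le4/j .
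\end{equation}

Set $r(u)=S(u)-\Delta_n+J_nu$. Then $r(0)=0$, $\nabla r(u)=n^{-1}\nabla^2\ell_n(\theta)+J_n$ and $\E\nabla r(0)=0$. We bound the centered part of $\nabla r$ by \eqref{eq:derbound} with $(j,s)=(2,2)$, and the derivative of its mean by \eqref{eq:derbound} with $(j,s)=(3,1)$. This gives
\[
\|\nabla r(u)\|_{L^k}\le C\frac{\nu_n(H^4)^{1/2}}n+C|u|\frac{\nu_n(H^3)}{n^{3/2}}\le C\beta_n(1+|u|),
\]
where we used $\nu_n(H^3)^2\le\nu_n(H^2)\nu_n(H^4)$. Define $Y\ge0$ by
\[
Y^k=\int_{|w|\le b_n}|\nabla r(w)|^k(1+|w|)^{-2k}\dd w .
\]
Since $k>p$, we have $\|Y\|_{L^k}\le C\beta_n$. Morrey's inequality on the ball of radius $|u|$ gives
\begin{equation}\label{eq:remainder}
|r(u)|\le CY(1+|u|)^3,\qquad|u|\le b_n .
\end{equation}

\emph{Step 3: conclusion.} If $|U_n|\le b_n$, then $S(U_n)=0$, that is, $U_n-J_n^{-1}\Delta_n=J_n^{-1}r(U_n)$. All moments of $U_n$ and $\Delta_n$ are bounded. So \eqref{eq:tails} and \eqref{eq:remainder} imply
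\[
\|U_n-J_n^{-1}\Delta_n\|_{L^2}\le C\|Y\|_{L^4}+C\,\Prob(|U_n|>b_n)^{1/4}\le C\beta_n+Cb_n^{-2}\le C\beta_n .
\]
We now use the Malliavin-Stein bound of \cite{NPR}; see also \cite[Theorem~6.1.1]{NP}. For a vector $F_i=\xi^\top A_i\xi-\Tr A_i$, $1\le i\le p$, with $A_i$ symmetric and invertible covariance $\Sigma$, it reads
\[
d_W(F,\Nn(0,\Sigma))\le\sqrt p\,\|\Sigma^{-1}\|_\op\|\Sigma\|_\op^{1/2}\Big(\sum_{i,j}\Var(2\xi^\top A_iA_j\xi)\Big)^{1/2}.
\]
Take $A_i=B_n(h_i)/(2\sqrt n)$. By \eqref{eq:schatten}, $\|A_iA_j\|_{(2)}\le\nu_n(H^4)^{1/2}/n$. Hence $d_W(\Delta_n,\Nn(0,J_n))\le C\beta_n$, and the bound for $U_n$ follows.

If $\beta_n\to0$, then $b_n\to\infty$. Integrating \eqref{eq:remainder} along the segment $[0,u]$ gives the expansion of $\log Z(u)$ required in (E). The other parts of (E) follow from the bounds above.
\end{proof}

\subsection*{Proof of Theorems~\ref{thm:main} and~\ref{thm:general}}
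\begin{proof}
Take $M_n$ from Lemma~\ref{lem:growth}, so that \eqref{eq:trunc} holds and $M_n=o(\sqrt n)$.

In the setting of Theorem~\ref{thm:main}, Lemma~\ref{lem:logmoments} gives \eqref{eq:UI} and
\begin{equation}\label{eq:momLM}
\sup_\theta\nu_n^\theta(H^j)\le C(n+M_n^j),\qquad j=2,3,4 .
\end{equation}
Propositions~\ref{prop:info} and~\ref{prop:lin} apply with $\beta_n\le C(n^{-1/2}+M_n^2/n)\to0$. This proves (E) and \eqref{eq:rateJn}. The distance between $\Nn(0,J_n^{-1})$ and $\Nn(0,J^{-1})$ is at most $C\|J_n-J\|_\op$, so Proposition~\ref{prop:inforate} gives \eqref{eq:rateJ}.

In the setting of Theorem~\ref{thm:general}, we have $H\in L^q$ by \eqref{eq:G}. Lemma~\ref{lem:genmoments} gives \eqref{eq:UI} and $\sup_\theta\nu_n^\theta(H^q)\le Cn$. By \eqref{eq:trunc},
\[
\nu_n(H^4)\le M_n^{4-q}\nu_n(H^q)+\tfrac12\le Cn^{5/(q+1)} .
\]
The same two propositions apply with $\beta_n\le Cn^{5/(2q+2)-1}$.
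\end{proof}

\begin{remark}\label{rem:classical}
The usual power-type assumptions do not formally imply \eqref{ass:exp}, but the proof covers them too. Suppose that $c|\lambda|^{A}\le f_\theta\le C|\lambda|^{-b}$ with $A\ge0$ and $b<1$, and that $H=O(|\lambda|^{-\eta})$ for every $\eta>0$. Then (E) holds and $d_W(U_n,\Nn(0,J_n^{-1}))\le Cn^{-1/2}$.

Indeed, $|\lambda|\ge|1-z|$, so the Poisson integral of $\log|\lambda|$ at $\zeta$ is at least $\log(1-|\zeta|)$. Thus \eqref{eq:growth} with $\delta=1/n$ gives $\|K_n^\theta\|_\infty\le n^C$. For a large fixed $N$, it follows that $\|K_n^\theta\|_\infty\int_{|\lambda|\le n^{-N}}H^4\bar f\dd m\le\frac12$. This implies \eqref{eq:trunc} with $M_n=n^{1/4}$. Lemma~\ref{lem:discrepancy} with $q=1$, applied to $\max(|\lambda|,n^{-N})^{-1/(3N)}$, then gives $\sup_\theta\nu_n^\theta(H^4)\le Cn$. Propositions~\ref{prop:info} and~\ref{prop:lin} conclude the argument.
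\end{remark}

\subsection*{Proof of Theorem~\ref{thm:sharp}}
\begin{proof}
Parts (i) and (ii) use one construction. Let $s_k$ and $N_k$ be rapidly increasing integers with $N_k\le s_k^4$, $e^{-s_k}<10/N_k<1$ and $10/N_{k+1}\le e^{-s_k}/2$. Put $n_k=s_kN_k$ and
\[
L=e^{-2s_k}\ \text{ on }\{e^{-s_k}<|\lambda|<10/N_k\},\quad k\ge1,\qquad L=1\ \text{ elsewhere}.
\]
Then $\int|\log L|^q\dd m\le C\sum_ks_k^q/N_k$. The polynomial
\[
Q_k(z)=\Big(\frac1{N_k}\sum_{j=0}^{N_k-1}z^j\Big)^{s_k}\in\mathcal P_{n_k}
\]
satisfies $|Q_k|\le\min(1,\pi/(N_k|\lambda|))^{s_k}$. Hence $|Q_k|^2L\le e^{-2s_k}$ for $|\lambda|>e^{-s_k}$. For $e^{-s_k}/2\le|\lambda|\le e^{-s_k}$ and $k$ large, we have $L=1$ and $|Q_k|\ge1-n_ke^{-s_k}\ge\frac12$. Therefore, for large $k$,
\begin{equation}\label{eq:conc}
\int_{|\lambda|\le e^{-s_k}}|Q_k|^2L\dd m\ge\frac12\int|Q_k|^2L\dd m .
\end{equation}

\emph{Part (ii).} Take $s_k=kN_k$, so that $\log L\in L^q$ for every $q<1$. Consider the linear form in $X$ whose coefficients are those of $Q_k$. By \eqref{eq:conc}, the ratio of its variances under $\theta=n_k^{-1/2}$ and under $\theta=0$ is at least $\frac12e^{s_k/\sqrt{n_k}}=\frac12e^{\sqrt k}$. Thus $\mathrm{TV}_{n_k}\to1$.

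\emph{Part (i).} Take $N_k=\lceil s_k^q\log s_k\rceil$ with $\sum_k1/\log s_k<\infty$, so that $\log L\in L^q$. Put $\kappa=(q-1)/(q+1)<\frac12$. In Proposition~\ref{prop:inforate} with $\phi=h=\log(1/|\lambda|)$, the function $\phi-\psi$ is nonnegative. At $n=n_k$, \eqref{eq:conc} gives $\|B_n(\phi-\psi)\|_\op\ge(s_k-2\log n_k)/2$. By \eqref{eq:infoexp},
\begin{equation}\label{eq:Jlower}
J_{n_k}-J\ge c\,n_k^{-\kappa}/\log n_k .
\end{equation}
It now suffices to prove
\begin{equation}\label{eq:cos}
\E\cos U_n=e^{-1/(2J_n)}+O(\gamma_n),\qquad\gamma_n=n^{-1/2}+n^{-3\kappa/2}.
\end{equation}
Indeed, the cosine is $1$-Lipschitz and has mean $e^{-1/(2J)}$ under $\Nn(0,J^{-1})$, so \eqref{eq:Jlower} and \eqref{eq:cos} imply (i).

We keep the notation of the proof of Proposition~\ref{prop:lin}, and put $V=\Delta_n/J_n$ and $B=B_n(h)$. By \eqref{eq:momLM}, the quantities $n^{-3/2}\nu_n(H^3)$, $\beta_n^2$ and $b_n^{-3}$ are all $O(\gamma_n)$. By \eqref{eq:derbound} with $(j,s)=(3,1)$, we have $\|r''(u)\|_{L^2}\le C\gamma_n$ for $|u|\le b_n$. On this interval,
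\[
|r(u)-r'(0)u|\le Y'(1+|u|)^3,\qquad Y'=\int_{-b_n}^{b_n}\frac{|r''(w)|}{(1+|w|)^2}\dd w,\qquad\|Y'\|_{L^2}\le C\gamma_n .
\]
Insert this in the identity $U_n=V+r(U_n)/J_n$, valid when $|U_n|\le b_n$, and use \eqref{eq:tails} on the complementary event. Since $\E|r'(0)(U_n-V)|\le C\beta_n^2$, we obtain
\[
\E\big|U_n-V-r'(0)V/J_n\big|\le C\gamma_n .
\]
As $\E[(r'(0)V)^2]\le C\beta_n^2$, Taylor's formula gives
\[
\E\cos U_n=\E\cos V-J_n^{-1}\E[r'(0)V\sin V]+O(\gamma_n).
\]
After diagonalizing $B$, the variable $V$ is a sum of independent centered terms with total variance $1/J_n$. Lindeberg's replacement argument gives $\E\cos V=e^{-1/(2J_n)}+O(n^{-3/2}\|B\|_{(3)}^3)$, and this error is $O(\gamma_n)$. Next, $r'(0)=n^{-1}(\xi^\top A\xi-\Tr A)$ with $\|A\|_{(3/2)}\le C\nu_n(H^3)^{2/3}$, by \eqref{eq:derbound}. Gaussian integration by parts and \eqref{eq:hyper} yield
\[
\big|\E[r'(0)V\sin V]\big|=\frac{\big|\E[(\sin V+V\cos V)\,\xi^\top AB\xi]\big|}{J_n\,n^{3/2}}\le C\frac{\|A\|_{(3/2)}\|B\|_{(3)}}{n^{3/2}}\le C\gamma_n .
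\]
This proves \eqref{eq:cos}.

\emph{Part (iii).} Start from $f=1$ and $h=0$, and modify them successively on disjoint symmetric pairs of arcs $\Gamma_k$ with $m(\Gamma_k)=k/s_k^2$, where now $s_k\ge4^k$. With $\rho_k=e^{-s_k}$, set
\[
E_k=\{\lambda\in\Gamma_k:\cos(N_k\lambda)>\cos(\pi\rho_k)\},\qquad
f=\rho_k+\one_{E_k},\quad h=s_k\one_{E_k}\quad\text{on }\Gamma_k .
\]
Consider the model obtained after $k$ modifications. As $N_k\to\infty$, the restriction of $fe^{\theta h}$ to $\Gamma_k$ converges weakly to the constant
\[
\rho_k(1-\rho_k)+\rho_k(1+\rho_k)e^{\theta s_k}.
\]
The limiting model has a bounded envelope and a bounded log-density, so Theorem~\ref{thm:general} applies to it. Its score is at least $s_k/2$ on $\Gamma_k$, so its information is at least $k/8$. By local asymptotic normality, its $\mathrm{TV}_n$ has a limit which is at least $\tau_k:=\Prob(|\Nn(0,1)|\le\sqrt{k/32})$.

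Choose $n_k>n_{k-1}$ with $\mathrm{TV}_{n_k}>\tau_k-1/k$ in the limiting model. The distance $\mathrm{TV}_{n_k}$ depends continuously on finitely many Fourier coefficients. We can therefore choose $N_k$ such that the same strict inequality holds in the $k$-th model, and such that $m(E_k)\le2\rho_km(\Gamma_k)$. The $j$-th modification changes $f_\theta$ by at most $5m(\Gamma_j)$ in $L^1$. Taking the later $s_j$ large enough thus preserves the inequality, and $\mathrm{TV}_{n_k}\to1$ in the final model.

In this model $f\le2$ and $\int e^h\dd m\le1+2\sum_km(\Gamma_k)$. So \eqref{ass:der} and \eqref{ass:exp} hold with $H=1+h$ and $\eps=\frac12$. Finally, $\int|\log f|^q\dd m\le\sum_kks_k^{q-2}<\infty$ for every $q<2$.
\end{proof}

\section{Technical lemmas}\label{sec:tech}
Suppose that \eqref{ass:exp} holds and that $\log f\in L^q$ with $1\le q<\infty$. We have $\eps H\le\log^+(fe^{\eps H})+|\log f|$, and \eqref{ass:der} gives $|\log f_\theta-\log f|\le CH$. Hence
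\begin{equation}\label{eq:G}
H\in L^q,\qquad G:=\sup_\theta|\log f_\theta|\in L^q .
\end{equation}
The first four lemmas use the density only through $\bar f$ and $G$. We therefore write their proofs for $f$; the bounds are uniform in $\theta$.

Let $P[g](\zeta)$ denote the Poisson integral of $g$ at a point $\zeta$ of the unit disc. The Poisson kernel is at most $2/(1-|\zeta|)$, so Jensen's inequality gives
\begin{equation}\label{eq:poisson}
P[G](\zeta)\le2\|G\|_q(1-|\zeta|)^{-1/q}.
\end{equation}
If $w\ge0$ and $w,\log w\in L^1$, then every polynomial $Q$ satisfies
\begin{equation}\label{eq:outer}
(1-|\zeta|^2)\,|Q(\zeta)|^2\,e^{P[\log w](\zeta)}\le\int|Q|^2w\dd m .
\end{equation}
This is the point evaluation bound in the Hardy space, applied to $Q$ times the outer function of modulus $\sqrt w$.

\begin{lemma}[Growth of the kernel]\label{lem:growth}
Assume \eqref{ass:exp} and $\log f\in L^q$. There is a sequence $M_n$ satisfying \eqref{eq:trunc} and
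\[
\sup_\theta\|K_n^\theta\|_\infty\le e^{\eps M_n/4},
\]
with $M_n=Cn^{1/(q+1)}$ if $q>1$, and with $n^{1/4}\le M_n=o(\sqrt n)$ if $q=1$.
\end{lemma}

\begin{proof}
The argument is classical; compare \cite{Geronimus}. Let $0<\delta\le\frac12$ and $Q\in\mathcal P_n$. The maximum principle for $\zeta^{-n}Q(\zeta)$ on $\{|\zeta|\ge1-\delta\}$ gives $\max_{|z|=1}|Q|\le e^{2n\delta}\max_{|\zeta|=1-\delta}|Q|$. With \eqref{eq:outer}, this yields
\begin{equation}\label{eq:growth}
\log\|K_n\|_\infty\le4n\delta+\log\frac1\delta+\sup_{|\zeta|=1-\delta}P[-\log f](\zeta).
\end{equation}
If $q>1$, take $\delta=n^{-q/(q+1)}$ and use \eqref{eq:poisson}. If $q=1$, split $G$ into a bounded part and a part of small integral to see that $\sup_{|\zeta|=1-\delta}P[G]=o(1/\delta)$. Taking $\delta=\eta/\sqrt n$ with $\eta$ arbitrarily small shows that the left side of \eqref{eq:growth} is $o(\sqrt n)$. Finally, \eqref{ass:exp} gives $\int_{\{H>M\}}H^4\bar f\dd m\le Ce^{-\eps M/2}$, which proves \eqref{eq:trunc}.
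\end{proof}

The next lemma is the key estimate. Passing from a potential to a discrepancy is the idea behind the Erd\H{o}s-Tur\'an theorem \cite{ET}. Here the bound on the potential does not depend on $n$, although $\nu_n$ has mass $n$.

\begin{lemma}[Equidistribution]\label{lem:discrepancy}
Suppose that $\bar f\in L^1$ and $G\in L^q$ with $q\ge1$. If $\phi$ has total variation $\mathcal V$ on $[-\pi,\pi]$, then
\[
\sup_\theta\Big|\nu_n^\theta(\phi)-n\int\phi\dd m\Big|\le C\,\mathcal V\,n^{2/(q+2)} .
\]
\end{lemma}

\begin{proof}
Let $w$ be as in \eqref{eq:outer} and let $|\zeta|<1$. The family $1,(z-\zeta),\dots,(z-\zeta)z^{n-1}$ is a unitriangular transform of $1,z,\dots,z^n$. The Gram determinant formula for the distance to a subspace therefore gives
\begin{align*}
\frac{\det T_{n+1}(w)}{\det T_n(|z-\zeta|^2w)}
&=\min\Big\{\int|Q|^2w\dd m:\deg Q\le n,\ Q(\zeta)=1\Big\}\\
&\in\Big[(1-|\zeta|^2)e^{P[\log w](\zeta)},\ \int w\dd m\Big].
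\end{align*}
For $\zeta=0$ the denominator is $\det T_n(w)$. Comparing the two cases, we obtain
\begin{equation}\label{eq:detratio}
\frac{\exp\int\log w\dd m}{\int w\dd m}\le\frac{\det T_n(|z-\zeta|^2w)}{\det T_n(w)}\le\frac{\int w\dd m}{(1-|\zeta|^2)e^{P[\log w](\zeta)}} .
\end{equation}
For positive continuous $g$, Jensen's inequality in an eigenbasis of $\Pi_ng\Pi_n$ gives
\[
\nu_n(\log g)\le\log\det B_n(g)=\log\frac{\det T_n(fg)}{\det T_n(f)} .
\]
First take $g=|z-\zeta|^2$ and use the upper bound in \eqref{eq:detratio} with $w=f$. Then take $g=|z-\zeta|^{-2}$ and use the lower bound with $w=fg$. For this $w$ we have $\int\log w\dd m=\int\log f\dd m$ and $\int w\dd m\le C(1-|\zeta|)^{-2}$. Together with \eqref{eq:poisson}, the two choices yield
\[
\big|\nu_n(\log|z-\zeta|^2)\big|\le C(1-|\zeta|)^{-1/q}.
\]

The left side is $|\Re F(\zeta)|$, where $F(\zeta)=2\int\log(1-\zeta\bar z)\dd\nu_n$ is holomorphic and $F(0)=0$. The gradient estimate for harmonic functions gives $|F'(\zeta)|\le C(1-|\zeta|)^{-1-1/q}$. Integrating along radii, we get $|F(\zeta)|\le C(1-|\zeta|)^{-1/q}$. At $\zeta=(1-\delta)e^{\ii\lambda}$, the Poisson integral of $\nu_n$ equals
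\[
n-\Re\big(\zeta F'(\zeta)\big)=n-\partial_\lambda\Im F(\zeta).
\]
Its integral over any arc $\Gamma$ is therefore $n\,m(\Gamma)+O(\delta^{-1/q})$.

The Poisson kernel of radius $1-\delta$ has mass $O(\sqrt\delta)$ outside $[-\sqrt\delta,\sqrt\delta]$. Enlarging $\Gamma$ by $\sqrt\delta$ on each side, we deduce
\[
\nu_n(\Gamma)\le n\,m(\Gamma)+C\big(n\sqrt\delta+\delta^{-1/q}\big).
\]
The complementary arc gives the matching lower bound. Choose $\delta=n^{-2q/(q+2)}$ and integrate by parts.
\end{proof}

\begin{lemma}[Moments of a logarithmic envelope]\label{lem:logmoments}
Assume \eqref{ass:exp}, \eqref{ass:LM} and $\log f\in L^q$, and let $M_n$ be as in Lemma~\ref{lem:growth}. Uniformly in $\theta$, for $j=2,3,4$ and $A\ge0$,
\begin{gather*}
\nu_n^\theta(|\lambda|\le n^{-2})\le CM_n,\qquad\nu_n^\theta\big(H^j\one_{\{|\lambda|\le n^{-2}\}}\big)\le CM_n^j,\\
\nu_n^\theta\big((H-A)_+^j\big)\le n\int(H-A)_+^j\dd m+C\big(n^{2/3}\log^4n+M_n^j\big).
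\end{gather*}
\end{lemma}

\begin{proof}
Let $2\log n\le x\le M_n$ and $k=\lceil\eps M_n/x\rceil$. The polynomials in $\mathcal P_n$ that vanish to order $k$ at $z=1$ form a subspace of codimension at most $k$. If $Q$ is a unit vector in this subspace and $|\lambda|\le e^{-x}$, then Taylor's formula and Bernstein's inequality give
\[
|Q(e^{\ii\lambda})|^2\le(n|\lambda|)^{2k}\|K_n\|_\infty\le e^{-kx}\|K_n\|_\infty\le1 .
\]
So this subspace contributes at most $1$ to $K_n(\lambda)$ on the arc $|\lambda|\le e^{-x}$. Its orthogonal complement contributes total mass at most $k$ to $\nu_n$. Hence
\[
\nu_n(|\lambda|\le e^{-x})\le k+\int f\dd m\le CM_n/x .
\]
Taking $x=2\log n$ proves the first bound.

On $\{|\lambda|\le n^{-2}\}$ we have $\log(1/|\lambda|)\le H\le C\log(1/|\lambda|)$. By \eqref{eq:trunc}, the set $\{H>M_n\}$ contributes at most $\frac12$ to $\nu_n(H^j)$. Thus
\[
\nu_n\big(H^j\one_{\{|\lambda|\le n^{-2}\}}\big)\le\frac12+C\int_0^{M_n}x^{j-1}\frac{M_n}{\max(x,2\log n)}\dd x\le CM_n^j .
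\]
For the last bound, combine this with Lemma~\ref{lem:discrepancy}, applied to $\big(H(\max(|\lambda|,n^{-2}))-A\big)_+^j$. This function is at most $(H-A)_+^j$ and has total variation $O(\log^4n)$.
\end{proof}

\begin{lemma}[Moments of a general envelope]\label{lem:genmoments}
Assume \eqref{ass:exp} and $\log f\in L^q$. For $1\le s\le q$, $A\ge0$ and all $\theta$,
\[
\frac1n\nu_n^\theta\big((\eps H-2A)_+^s\big)\le C_s\int(G-A)_+^s\dd m+C_se^{-A}\int\bar fe^{\eps H}\dd m .
\]
\end{lemma}

\begin{proof}
The eigenvectors of $T_n(f)$ give polynomials $Q_1,\dots,Q_n$ that are orthonormal in $L^2(m)$ and orthogonal in $L^2(f\dd m)$. With $\rho_j=\int|Q_j|^2f\dd m$, we have
\[
\sum_j|Q_j|^2=n,\qquad K_n=\sum_j|Q_j|^2/\rho_j .
\]
Let $t_j=\log^+(1/\rho_j)$. Jensen's inequality gives $t_j\le\int G|Q_j|^2\dd m$, and a second application gives $\sum_j(t_j-A)_+^s\le n\int(G-A)_+^s\dd m$. Pointwise,
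\[
(\eps H-2A)_+^s\le C_s(t_j-A)_+^s+C_se^{\eps H-t_j-A}.
\]
Integrate this against the probability measure $\rho_j^{-1}|Q_j|^2f\dd m$, use $e^{-t_j}\le\rho_j$, and sum over $j$.
\end{proof}

\begin{lemma}[Separation]\label{lem:separation}
Suppose that $H\bar f\in L^1$. For all large $n$ and all $\theta\in\Theta$, the matrix $B_n(f_\theta/f)$ has at least $cn$ eigenvalues $\rho$ with $|\rho-1|\ge c|\theta-\theta_0|$.
\end{lemma}

\begin{proof}
Let $\theta\ne\theta_0$ and $g=(f_\theta-f)/|\theta-\theta_0|$. These functions, together with the functions $f\,v^\top h$ for $|v|=1$, form a compact subset of $L^1$. By identifiability, this set does not contain $0$. So there are $k_0$ and $c_0>0$, independent of $\theta$, such that $|\widehat g(k)|\ge8c_0$ for some $|k|\le k_0$. Summing the corresponding diagonal of $T_n(g)$ gives $\|T_n(g)\|_{(1)}\ge4c_0n$ for $n\ge2k_0$.

Since $|g|\le H\bar f$, we can write $g=g_1+g_2$ with $|g_1|\le A$ and $\int|g_2|\dd m\le c_0$, where $A$ does not depend on $\theta$. Then $\|T_n(g_1)\|_\op\le A$ and $\|T_n(g_2)\|_{(1)}\le c_0n$. If $T_n(g)$ has exactly $N$ eigenvalues of modulus greater than $c_0$, it follows that
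\[
4c_0n\le(NA+c_0n)+c_0n .
\]
Thus $N\ge2c_1n$ with $c_1=c_0/A$. For one choice of sign, $\pm x^\top T_n(g)x\ge c_0|x|^2$ on a subspace of dimension at least $c_1n$.

Since $\Tr T_n(f)\le Cn$, we also have $x^\top T_n(f)x\le C|x|^2$ on a subspace of codimension at most $c_1n/2$. On the intersection of the two subspaces,
\[
\pm x^\top\big(T_n(f_\theta)-T_n(f)\big)x\ge c\,|\theta-\theta_0|\,x^\top T_n(f)x .
\]
The min-max principle completes the proof.
\end{proof}

\end{document}
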